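# Threshold Pricing in Smart Grids with Long Deadlines: Optimal Algorithms and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy provider posts prices over $K$ periods to consumers who wait at most $N$ periods and follow threshold policies. Almahmoud et al. gave algorithms for minimizing the peak demand and for matching demand to supply, both of which search a graph with about $KN^N$ edges. We minimize the peak exactly in $O(KN\log K)$ time after reading the consumers, which is nearly linear in the size of the arrival table. For matching demand to supply, we give a fully polynomial-time approximation scheme, and an exact algorithm that is polynomial for homogeneous demands. For general demands, exact matching is NP-hard. Finally, under Poisson arrivals with homogeneous demands and $K\ge 2N$, we show that the worst ratio between the expected peaks of uniform and optimal pricing is $(1+o(1))\ln N/\ln\ln N$.

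## I. Introduction

Many electric loads, such as vehicle charging, can be postponed for hours. A provider can exploit this flexibility by varying its price. The difficulty is that postponed demand accumulates, so the response to the current price depends on earlier prices.

Almahmoud, Crandall, Elbassioni, Nguyen and Roozbehani [1] studied this question for consumers who accept higher prices as their deadlines approach. They considered two objectives: the peak load, and the mean squared error (MSE) between load and supply. Their optimal algorithms remember the last $N-1$ prices, where $N$ is the maximum deadline period. With 24 hourly prices and $N=15$, the resulting graph has more than $10^{18}$ edges.

We show that long deadlines do not require such a search. The peak can be minimized exactly, and the MSE within any factor $1+\varepsilon$, in polynomial time. We also determine how much a provider can lose by keeping the price constant.

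## II. Literature Review

### A. Models of Price-Response

The threshold model is due to Ohannessian et al. [2], and we use the version formulated in [1]. Jeon, Tong and Zhao [3] recently studied prices for deadline-constrained loads in energy communities, with a different consumer model and a cost objective. To our knowledge, the algorithms of [1] are the best previously known for the two problems considered here. Our comparisons and theorem numbers refer to the arXiv text of [1].

### B. Peak-Demand Pricing

Theorem V.1 of [1] minimizes the peak through a minimax path in a graph with more than $N^N(K-N+1)$ edges. That paper describes both of its problems as hard in general, but gives a reduction only for the MSE. Its Theorem IV.5 bounds the ratio of expected peaks for uniform pricing by
$$\max_n \frac{E[\max_k A_n(k)]}{E[\min_k A_n(k)]},\tag{1}$$
where $A_n(k)$ counts the arrivals in period $k$ with $n$ periods to go. This bound is good when all arrival rates are large. For fixed rates, it diverges as $K$ grows.

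Our peak algorithm follows the decremental greedy principle, which Matula and Beck [4] used for graph degeneracy and Eppstein [5] formulated for monotone bottleneck problems. The monotonicity we need resembles the substitutes condition behind ascending auctions [6]. What we add is that threshold consumers satisfy it, and that each step can be made to take logarithmic time.

### C. Matching Demand to Supply

Theorem V.2 of [1] minimizes the MSE by a shortest path in the same exponential graph. For revenue maximization with waiting customers, efficient dynamic programs were given by Bansal et al. [7], Besbes and Lobel [8], and Lobel [9]. From that literature we take the idea of splitting the horizon at its most attractive price. Revenue is additive over consumers, however, and the squared error is not. We therefore keep lists of partial solutions and shorten them, in the tradition of Ibarra and Kim [10].

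### D. Our Contribution

Let $J$ be the number of consumers.

1. **Peak demand.** Optimal prices can be found in $O(J+KN\log K)$ time (Theorem V.2). The problem stays polynomial when every consumer has her own thresholds (Theorem V.3).
2. **Approximate matching.** Prices with MSE at most $1+\varepsilon$ times the optimum can be found in $O(J+KN^5\varepsilon^{-1}\log M)$ time, where $M$ bounds the integer demand and supply over $N$ consecutive periods (Theorem V.7). There is no additive error.
3. **Exact matching.** The MSE can be minimized in $O(J+KN^3\min\{D,2^N\})$ time, where $D$ bounds the integer demand arriving in $N$ consecutive periods (Theorem V.6). The appendix rules out polynomial time unless P = NP, and time subexponential in $N$ under the Exponential Time Hypothesis (ETH).
4. **Uniform pricing.** The worst ratio over all rates and all $K\ge2N$ is $(1+o(1))\ln N/\ln\ln N$ (Theorem IV.3). Unlike (1), this bound depends on neither the horizon nor the rates.

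## III. System Model

### A. Problem Formulation - Peak-Demand Minimization

The periods are $1,\dots,K$, with $K\ge2$, and $[a,b]$ denotes an interval of integers. Consumer $j$ has a demand $d_j\ge0$, an arrival period $a_j\in[1,K]$, and a deadline $z_j\in[a_j,a_j+N-1]$. Her time to go in period $k$ is $z_j-k+1$.

The thresholds are $\tau_1>\dots>\tau_N$, and each price $\lambda(k)$ is one of them. Consumer $j$ is *served*, meaning that she consumes $d_j$, in the first period $k\ge a_j$ with $\lambda(k)\le\tau_{z_j-k+1}$. The *load* $u(k,\lambda)$ is the demand served in period $k$. The first problem is
$$\mathrm{OPT}=\min_\lambda\ \max_{1\le k\le K}u(k,\lambda).\tag{2}$$

If $\lambda(k)=\tau_t$, we call $h_k=k+t-1$ the *reach* of period $k$. Choosing prices is the same as choosing reaches $h_k\in[k,k+N-1]$. In these terms, **consumer $j$ is served in the first period $k\ge a_j$ with $h_k\ge z_j$.**

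### B. Problem Formulation - Matching Demand to Supply

Given supplies $S(k)\ge0$, the second problem is
$$\min_\lambda\ \frac1K\sum_{k=1}^K\big(u(k,\lambda)-S(k)\big)^2.\tag{3}$$

### C. Assumptions

The parameter $N$ is part of the input. Deadlines may exceed $K$, and demand still waiting after period $K$ is not counted. The case in which everyone must be served within the horizon corresponds to $z_j\le K$ for all $j$.

The algorithms of Section V, like the optimal algorithms of [1], receive the consumers in advance. They assume nothing about their distribution. We write $w(a,z)$ for the total demand with arrival $a$ and deadline $z$. This table has $KN$ entries and takes $O(J+KN)$ time to build. Runtimes count arithmetic operations and comparisons. On integer inputs, all numbers that occur have polynomial length.

In Section IV only, we adopt the assumptions of [1, Theorem IV.5]. All demands are equal, and we scale them to 1. The counts $A_n(k)$ are independent Poisson variables with means $\alpha_n$, and $\alpha=\sum_n\alpha_n>0$.

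## IV. Uniform Pricing - Theoretical Analysis

Let $U_t$ be the peak under the constant price $\tau_t$, and let OPT be the optimal peak for the realized arrivals. Under $\tau_t$, the group counted by $A_n(a)$ is served in period $a+\max\{0,n-t\}$. Hence the loads are independent Poisson variables with means at most $\alpha$, and the mean equals $\alpha$ in every period $k\ge N$. Throughout this section, $X$ is Poisson with mean $\alpha$.

**Lemma IV.1.** *Let $N\ge2$ and $K\ge2N$, and let $q$ be the least positive integer with $(q/(4e))^q\ge2N$. For all rates and all $t$,*
$$E[U_t]\le\frac{N}{N-1}\,(q+3)\,E[\mathrm{OPT}].$$

*Proof.* Everyone who arrives in the first $K'=K-N+1\ge K/2$ periods is served within the horizon. The number $T$ of these consumers is Poisson with mean $\mu\ge K\alpha/2$, and $\mathrm{OPT}\ge T/K$. Consumers with the same arrival and deadline are served together, so also $\mathrm{OPT}\ge A_n(k)$ for all $n$ and all $k\le K'$.

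Put $r=q+1$. We compare the following two expressions term by term:
$$E[U_t]\le E[\min\{U_t,r\}]+r\sum_{s\ge1}P(U_t>rs),\qquad E[\mathrm{OPT}]=\sum_{s\ge0}P(\mathrm{OPT}>s).$$

*The first term.* With $x=K\alpha$, we have $E[U_t]\le x$. Therefore
$$E[\min\{U_t,r\}]\le\min\{x,r\}\le\frac{(r+2)x}{x+2}\le(r+2)(1-e^{-x/2})\le(r+2)P(\mathrm{OPT}>0).$$

*Terms with $s\ge\max\{1,\alpha/4\}$.* For every integer $i\ge0$,
$$\frac{P(X=i+qs)}{P(X=i)}\le\frac{\alpha^{qs}}{(qs)!}\le\Big(\frac{e\alpha}{qs}\Big)^{qs}\le(2N)^{-s}.$$
Summing over $i>s$ gives $P(X>rs)\le(2N)^{-s}P(X>s)$.

Given the number of arrivals in a period, we may regard their times to go as independent, with probabilities $\alpha_n/\alpha$. The first $s+1$ of them agree with probability $\sum_n(\alpha_n/\alpha)^{s+1}\ge N^{-s}$, by convexity. Thus
$$\pi:=P\big(\max_nA_n(k)>s\big)\ge N^{-s}P(X>s)\ge2P(X>rs).$$
Independence across periods now gives
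$$P(U_t>rs)\le1-(1-\pi/2)^K\le1-(1-\pi)^{K/2}\le P(\mathrm{OPT}>s).$$

*Terms with $1\le s<\alpha/4$.* Here $\alpha>4$, so $\mu\ge4N$. If $\mathrm{OPT}\le s$, then $T\le Ks<\mu/2$. By Chebyshev's inequality, this has probability at most $4/\mu\le1/N$. Hence $P(U_t>rs)\le1\le\frac N{N-1}P(\mathrm{OPT}>s)$.

Adding the three estimates proves the lemma. ∎

**Lemma IV.2.** *Let $K=2N$, $\alpha=1/\ln\ln N$, and $\alpha_n=\alpha/N$ for all $n$. As $N\to\infty$, we have $E[\mathrm{OPT}]\le1+o(1)$ and, uniformly in $t$, $E[U_t]\ge(1-o(1))\ln N/\ln\ln N$.*

*Proof.* Fix $\delta\in(0,1)$ and put $r=\lfloor(1-\delta)\ln N/\ln\ln N\rfloor$. Then
$$P(X=r)\ge e^{-\alpha}(\alpha/r)^r=N^{-1+\delta+o(1)}.$$
At least $N$ loads are independent copies of $X$, so $P(U_t\ge r)\to1$ uniformly in $t$. Since $\delta$ is arbitrary, the bound on $E[U_t]$ follows.

To bound OPT, set each reach to the earliest deadline among the consumers currently waiting, including new arrivals. If nobody is waiting, set it arbitrarily. Under these prices, a period has load zero only if nobody is waiting, and all consumers served in one period have the same deadline.

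For an interval $I\subseteq[1,K]$, let $X_I$ count the arrivals in $I$, and let $Y_I$ count the pairs of them with equal deadlines. Suppose period $k$ has load $v\ge2$. Let $I$ be the longest interval ending at $k$ on which all loads are positive. Everyone served in $I$ arrived in $I$, so $X_I>|I|$ and $Y_I\ge\binom v2\ge v-1$. It follows that
$$\mathrm{OPT}\le1+\sum_IY_I\,\mathbf 1[X_I>|I|].$$

Given the arrival periods, two deadlines agree with probability at most $1/N$. For $|I|=\ell$, the variable $X_I$ is Poisson with mean $\alpha\ell$, and so
$$E\Big[\tbinom{X_I}2\mathbf 1[X_I>\ell]\Big]=\frac{(\alpha\ell)^2}2P(X_I\ge\ell-1)\le\frac{(\alpha\ell)^{\ell+1}}{2(\ell-1)!}\le\frac{\alpha\ell^2}2(e\alpha)^\ell.$$
There are at most $2N$ intervals of each length. Hence
$$E[\mathrm{OPT}]\le1+\alpha\sum_{\ell\ge1}\ell^2(e\alpha)^\ell=1+O(\alpha^2).\qquad∎$$

The integer $q$ in Lemma IV.1 is $(1+o(1))\ln N/\ln\ln N$. The two lemmas therefore give matching bounds.

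**Theorem IV.3.** *For every choice of $t=t(N)\in[1,N]$, as $N\to\infty$,*
$$\sup_{K\ge2N,\ \alpha_1,\dots,\alpha_N}\ \frac{E[U_t]}{E[\mathrm{OPT}]}=(1+o(1))\frac{\ln N}{\ln\ln N}.$$

Some condition on $K$ is needed, because a short horizon lets the provider postpone most demand beyond its end. If $K=N$ and the only nonzero rate is $\alpha_N=1/N$, then $E[\mathrm{OPT}]=1/N$ while $E[U_N]\ge1-1/e$.

## V. Optimal Algorithms

### A. Peak-Demand Minimization - Ascending Prices

#### 1) Algorithm Description

The algorithm starts with the lowest price everywhere and repeatedly raises the price of a busiest period. A raise may increase the peak, so the algorithm returns the best vector it has visited.

> **Algorithm 1: Ascending Prices**
>
> 1. Give every period its lowest price.
> 2. Select a period $k$ of maximum load.
> 3. If $\lambda(k)$ is not the highest price, raise it by one level and go to step 2.
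> 4. Return a visited price vector of smallest peak.

**Lemma V.1.** *If $\lambda\le\lambda'$ coordinatewise and $\lambda(k)=\lambda'(k)$, then $u(k,\lambda)\le u(k,\lambda')$.*

*Proof.* A consumer served at $k$ under $\lambda$ has rejected every earlier price since her arrival. Under $\lambda'$ those prices are no lower, so she rejects them again. She then accepts the unchanged price at $k$. ∎

**Theorem V.2.** *Algorithm 1 returns an optimal solution of the peak-demand minimization problem (2), using $O(J+KN\log K)$ time and $O(KN)$ memory.*

*Proof.* We begin with optimality. Let $\lambda^*$ be optimal. The initial vector is at most $\lambda^*$, so there is a last visited vector $\lambda$ with $\lambda\le\lambda^*$. Let $k$ be the period selected at $\lambda$.

If $\lambda(k)<\lambda^*(k)$, the algorithm would raise $\lambda(k)$ by one level and remain at most $\lambda^*$. This contradicts the choice of $\lambda$. Hence $\lambda(k)=\lambda^*(k)$, and Lemma V.1 gives
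$$\max_iu(i,\lambda)=u(k,\lambda)\le u(k,\lambda^*)\le\mathrm{OPT}.$$

We turn to the runtime. For each deadline $z$, keep a doubly linked list of the periods $k\le\min\{z,K\}$ with $h_k\ge z$, in increasing order. Node $(k,z)$ is accessed through an array and stores the demand with deadline $z$ that is served at $k$. Initially there are $KN$ nodes, and node $(k,z)$ stores $w(k,z)$. Keep the $K$ loads in a binary heap.

A raise at $k$ lowers $h_k$ from some $z>k$ to $z-1$. The only consumers affected are those counted in node $(k,z)$. They all move to the next period in the list of $z$. If there is no next period, then $z>K$ and they leave the horizon. A raise therefore deletes one node, updates at most one other, and changes at most two heap keys. This takes $O(\log K)$ time.

There are at most $K(N-1)$ raises. We log them, note the step at which the peak was smallest, and replay the log up to that step. ∎

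Table I compares the two approaches. For $K=24$ and $N=15$, Algorithm 1 makes at most 336 raises.

**Table I. Size of the data structures for $K=24$.**

| $N$ | Vertices and edges in [1, Table I] | List nodes in Algorithm 1 |
|---|---|---|
| 3 | 821 | 72 |
| 9 | $7.02\times10^{9}$ | 216 |
| 15 | $4.76\times10^{18}$ | 360 |

#### 2) Individual Policies

The proof of optimality does not need a common threshold policy. Suppose consumer $j$ has arbitrary thresholds $\theta_j(k)$, and is served in the first period $k\in[a_j,z_j]$ with $\lambda(k)\le\theta_j(k)$. Let each period have its own nonempty sorted menu of prices, and let $Q$ be the total size of the menus.

**Theorem V.3.** *For nondecreasing functions $f_k$ that can be evaluated in constant time, $\max_kf_k(u(k,\lambda))$ can be minimized in $O((Q+JN)\log(J+K))$ time.*

*Proof.* Run Algorithm 1 with $f_k(u(k,\lambda))$ in place of the load. Lemma V.1 and the optimality argument are unchanged.

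Each period $k$ keeps the consumers it serves in a heap ordered by $\theta_j(k)$. After a raise, we extract those who now reject the price, and each of them scans forward to her next acceptable period. Consumers never move backward, so each visits at most $N$ periods in total. Every visit, and each of the at most $Q$ raises, costs $O(1)$ heap operations. ∎

For example, $f_k(u)=u-S(k)$ minimizes the largest shortage of supply.

### B. Matching Demand to Supply - Block Pricing

We return to the common policy of Section III. Let $W(a,b,z)$ be the total demand that arrives in $[a,b]$ with deadline at most $z$, and put
$$Z(a,b,z)=W(a,b,z)-\sum_{k=a}^bS(k).$$

**Lemma V.4.** *Fix reaches on $[a,b]$, and count only the consumers who arrive in $[a,b]$. Let $h_p=z$ be a largest of these reaches. Then the total load on $[a,p]$ is $W(a,p,z)$, and nobody who arrives in $[a,p]$ is served in $[p+1,b]$.*

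*Proof.* Consider a consumer who arrives in $[a,p]$. If her deadline is at most $z$, she is served by period $p$. Otherwise her deadline exceeds every reach in $[a,b]$, and she is not served there. ∎

#### 1) Graph Representation

A *block* is a triple $(a,b,z)$ with $1\le a\le b+1\le K+1$ and $b\le z\le a+N-2$. Its *span* is $z-a+1\le N-1$, and it is *empty* if $b=a-1$. There are $O(KN^2)$ blocks, and each covers at most $N-1$ periods.

A *plan* for the block is a choice of reaches $h_k\in[k,z]$ for $k\in[a,b]$. Its *local loads* $v_k$ are the loads produced by the consumers who arrive in $[a,b]$. Its *cost* and *imbalance* are
$$c(h)=\sum_{k=a}^b(v_k-S(k))^2,\qquad y(h)=\sum_{k=a}^b(v_k-S(k)).$$
An empty block has one plan, with $c=y=0$.

Every plan $h$ of a nonempty block has one of two forms.

- All its reaches are below $z$. Then $b<z$, and $h$ is a plan of $(a,b,z-1)$.
- There is a first period $p$ with $h_p=z$. Then $h$ is a concatenation $(g,z,g')$, where $g$ is a plan of $(a,p-1,z-1)$ and $g'$ is a plan of $(p+1,b,z)$.

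Conversely, each such sequence is a plan of $(a,b,z)$. All three subblocks have smaller span. In the second form, Lemma V.4 shows that the deviations from supply on $[a,p]$ sum to $Z(a,p,z)$, and that the loads after $p$ are the local loads of $g'$. Therefore
$$c(h)=c(g)+\big(Z(a,p,z)-y(g)\big)^2+c(g'),\qquad y(h)=Z(a,p,z)+y(g').\tag{4}$$
In particular, $y(h)$ does not depend on $g$.

Now consider reaches on the whole horizon. A period is a *record* if its reach exceeds all earlier reaches. We describe the records by a path in an acyclic graph. The vertices are a source, a destination, and the pairs $(p,z)$ with $p\in[1,K]$ and $z\in[p,p+N-1]$. There are three kinds of edges.

- The source is joined to each $(1,z)$, at cost $Z(1,1,z)^2$.
- The vertex $(p,z)$ is joined to $(p',z')$ if $p<p'\le z+1$ and $z<z'$. This edge carries the block $(p+1,p'-1,z)$. Under a plan $g$ of that block, it costs
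$$c(g)+\big(Z(1,p',z')-Z(1,p,z)-y(g)\big)^2.\tag{5}$$
- The vertex $(p,z)$ is joined to the destination if $z\ge K$. This edge carries the block $(p+1,K,z)$ and costs $c(g)$ under a plan $g$.

The graph has $KN+2$ vertices and $O(KN^3)$ edges.

If $p<p'$ are consecutive records, then $p'-1\le h_{p'-1}\le h_p$. If $p$ is the last record, then $K\le h_K\le h_p$. Thus every reach vector gives a path from source to destination, with a plan for each block on it. Conversely, such a path and plans give a reach vector whose records are the inner vertices of the path.

Apply Lemma V.4 to $[1,p'-1]$ and to $[1,p']$. It shows that the loads between the two records are the local loads of $g$, and that (5) is exactly the squared error on $[p+1,p']$. Applied to $[1,K]$, it shows that the last edge costs the squared error after the last record. Hence the cost of the path equals $K$ times the MSE.

#### 2) Algorithm Description

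The algorithm receives a partition of the possible imbalances into intervals, called *cells*. The partition has *accuracy* $\eta\ge0$ if $|y'-y|\le\eta|y|$ whenever $y$ and $y'$ lie in the same cell. For each block $B$, the algorithm builds a nonempty list $L(B)$ with at most one plan per cell.

> **Algorithm 2: Block Pricing**
>
> 1. For each empty block, let its list consist of the empty plan.
> 2. For $\sigma=1,\dots,N-1$:
>    - (a) For each nonempty block $(a,p,z)$ of span $\sigma$, let $\hat g(a,p,z)$ minimize $c(g)+(Z(a,p,z)-y(g))^2$ over $g\in L(a,p-1,z-1)$.
>    - (b) For each nonempty block $(a,b,z)$ of span $\sigma$, form the *candidates* $(\hat g(a,p,z),z,g')$ for all $p\in[a,b]$ and $g'\in L(p+1,b,z)$. If $b<z$, add the plans in $L(a,b,z-1)$. Let $L(a,b,z)$ contain one cheapest candidate from each occupied cell.
> 3. Weight each edge that carries a block by its smallest cost over the list of that block.
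> 4. Return the prices given by a shortest path and its minimizing plans.

Demands and supplies may be far larger than the optimal error, so a small relative error in the loads would not give a small relative error in the MSE. This is why the cells are defined on the imbalance. The imbalance is a sum of deviations from supply, and an error in it can be charged to those deviations.

**Lemma V.5.** *Suppose the partition has accuracy $\eta$, and put $\gamma=(1+\eta)^N-1$. Algorithm 2 returns prices whose MSE is at most $(1+N\gamma)^2$ times the optimum.*

*Proof.* Fix optimal prices $\lambda^*$ with reaches $h^*$. Let $r_k=u(k,\lambda^*)-S(k)$, with $r_k=0$ for $k\le0$. Define
$$\bar r_k=|r_k|+\gamma\sum_{i=1}^{N-1}|r_{k-i}|,\qquad\gamma_\sigma=(1+\eta)^\sigma-1.$$
Call a block *faithful* if $h^*$ restricts to a plan of it whose local loads equal the true loads under $\lambda^*$.

We claim that every faithful block $(a,b,z)$ of span $\sigma$ has a listed plan $h$ with
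$$c(h)\le\sum_{k=a}^b\bar r_k^2,\qquad\Big|y(h)-\sum_{k=a}^br_k\Big|\le\gamma_\sigma\rho,\quad\text{where }\rho=\sum_{k=a}^b|r_k|.\tag{6}$$
This holds for empty blocks. For nonempty blocks we use induction on $\sigma$. We first find a candidate that satisfies (6) with $\gamma_{\sigma-1}$ in place of $\gamma_\sigma$.

If $h^*_k<z$ throughout $[a,b]$, then $(a,b,z-1)$ is faithful and supplies such a candidate. Otherwise, let $p$ be the first period of the block with $h^*_p=z$. The block $(a,p-1,z-1)$ is faithful, because loads do not depend on later arrivals or prices. By Lemma V.4, the block $(p+1,b,z)$ is faithful too, and $Z(a,p,z)=\sum_{k=a}^pr_k$.

Let $g$ and $g'$ be the plans that the induction hypothesis provides for these two blocks. Then
$$|Z(a,p,z)-y(g)|\le|r_p|+\gamma\sum_{k=a}^{p-1}|r_k|\le\bar r_p.\tag{7}$$
By (4), (7) and the minimality of $\hat g(a,p,z)$, the candidate $(\hat g(a,p,z),z,g')$ costs at most $\sum_{k=a}^b\bar r_k^2$. Its imbalance is $\sum_{k=a}^pr_k+y(g')$, which is within $\gamma_{\sigma-1}\rho$ of $\sum_{k=a}^br_k$.

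In either case, the candidate's imbalance has absolute value at most $(1+\gamma_{\sigma-1})\rho$. The plan kept from its cell costs no more than the candidate. The imbalance of that plan differs from $\sum_{k=a}^br_k$ by at most
$$\gamma_{\sigma-1}\rho+\eta(1+\gamma_{\sigma-1})\rho=\gamma_\sigma\rho.$$
This proves the claim.

Now follow the path of $h^*$. All blocks on it are faithful, and its first edge has weight $r_1^2$. For an edge from $(p,z)$ to $(p',z')$, Lemma V.4 gives $Z(1,p',z')-Z(1,p,z)=\sum_{k=p+1}^{p'}r_k$. Substitute the plan from (6) into (5). As in (7), the squared term is at most $\bar r_{p'}^2$, so the edge has weight at most $\sum_{k=p+1}^{p'}\bar r_k^2$. By (6), the final edge has weight at most the sum of $\bar r_k^2$ over the remaining periods.

The output therefore has total squared error at most $\sum_{k=1}^K\bar r_k^2$. The vector $\bar r$ is $|r|$ plus $\gamma$ times a sum of $N-1$ shifted copies of $|r|$. The triangle inequality gives $\|\bar r\|_2\le(1+N\gamma)\|r\|_2$. ∎

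When demands are integers, let $D\ge1$ bound the total demand that arrives in any $N$ consecutive periods.

**Theorem V.6.** *With single-point cells, Algorithm 2 solves (3) exactly. Its runtime is $O(J+KN^32^N)$ for arbitrary demands, and $O(J+KN^3\min\{D,2^N\})$ for integer demands.*

*Proof.* Optimality is Lemma V.5 with $\eta=0$.

Let $\Lambda$ bound the number of distinct imbalances among the plans of one block. Store each listed plan as a pair $(c,y)$ with pointers to its parts, and keep each list sorted by $y$. All required values of $Z$ follow from running sums in $O(J+KN^2)$ time.

By (4), the candidates of a block form at most $N$ sorted lists, each a shifted copy of an earlier list. We merge them one at a time, keeping one cheapest plan per cell. This takes $O(N\Lambda)$ time per block. Each minimization in steps 2(a) and 3 takes $O(\Lambda)$ time, and a shortest path in an acyclic graph takes linear time. The total is $O(J+KN^3\Lambda)$.

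It remains to bound $\Lambda$. The imbalance of a plan is determined by the total demand it serves. For integer demands, this gives $\Lambda\le D+1$.

For arbitrary demands, a consumer who arrives at $i\in[a,b]$ is served in the block exactly when her deadline is at most $\max_{i\le k\le b}h_k$. These maxima form a nonincreasing sequence of length $b-a+1$ with values in $[b,z]$. There are $\binom{z-a+1}{b-a+1}\le2^{N-1}$ such sequences, so $\Lambda\le2^{N-1}$. ∎

Homogeneous demands can be scaled to 1, and then $D\le J$ suffices. In that case the exact algorithm is polynomial in $J$, $K$ and $N$.

**Theorem V.7.** *Let demands and supplies be integers, and put $M=2+D+N\max_kS(k)$. For every $\varepsilon\in(0,1]$, prices whose MSE is at most $1+\varepsilon$ times the optimum can be found in $O(J+KN^5\varepsilon^{-1}\log M)$ time.*

*Proof.* All imbalances are integers in $[-M,M]$. Put $\eta=\varepsilon/(6N^2)$, $\beta_1=1$ and $\beta_{i+1}=\lfloor(1+\eta)\beta_i\rfloor+1$. Use the cells $\{0\}$ and $\pm[\beta_i,\beta_{i+1}-1]$ for $\beta_i\le M$.

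This partition has accuracy $\eta$, because $\beta_{i+1}-1-\beta_i\le\eta\beta_i$. It has $O(N^2\varepsilon^{-1}\log M)$ cells, because $\beta_{i+1}>(1+\eta)\beta_i$. We scan the cell endpoints during each merge. The runtime analysis of Theorem V.6 then applies with $\Lambda$ equal to the number of cells.

Finally, $\gamma\le e^{\eta N}-1\le2\eta N=\varepsilon/(3N)$. By Lemma V.5, the ratio is at most $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

Rational data can be scaled to integers with $\log M$ polynomial in the input length. Theorem V.7 is therefore a fully polynomial-time approximation scheme.

#### 3) Drawbacks

Algorithm 2 is linear in the horizon, but we do not claim that its powers of $N$ are the best possible. It also relies on the common threshold policy, through Lemma V.4, whereas Algorithm 1 does not. The exponential worst case of the exact version cannot be avoided under ETH, as the appendix shows.

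## VI. Conclusion

Neither pricing problem requires short deadlines. The peak can be minimized in nearly linear time by raising prices at busiest periods. Matching demand to supply is only weakly NP-hard, and it admits a fully polynomial-time approximation scheme. Under homogeneous Poisson demand with $K\ge2N$, uniform pricing loses a factor $(1+o(1))\ln N/\ln\ln N$ in the worst case. Our results are theoretical, and we have not evaluated the algorithms on measured data. Optimal adaptive pricing under unknown future arrivals remains a separate question.

## Appendix: NP-Completeness

The reduction in [1] assigns different thresholds to consumers who share a deadline. In the model of Section III, such consumers always have the same threshold. We adapt that reduction to this model by nesting the consumers' windows. The device of setting a supply to half of a demand is from [1].

We also use the following known fact: under ETH, Subset-Sum with $m$ items cannot be decided in time $2^{o(m)}$ times a polynomial in the input length [11].

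**Theorem A.1.** *Given integer data and a bound $\Phi$, it is NP-complete to decide whether some prices satisfy $\sum_k(u(k,\lambda)-S(k))^2\le\Phi$. Under ETH, this cannot be decided in time $2^{o(N)}$ times a polynomial in the input length.*

*Proof.* A price vector can be evaluated in polynomial time, so the problem is in NP.

Take a Subset-Sum instance with positive integers $x_1,\dots,x_m$ and target $T$. Let $K=N=2m$. For $i\in[1,m]$, consumer $i$ arrives in period $i$, has deadline $2m+1-i$, and has demand $2x_i$. Set $S(i)=x_i$ for $i\le m$, set $S(m+1)=2T$, and let all later supplies be zero. Put $\Phi=\sum_ix_i^2$.

In period $i\le m$, consumer $i$ has the earliest deadline of all who have arrived. If anyone is served in that period, she is. The load is therefore $0$ or at least $2x_i$, and the squared error is at least $x_i^2$. A total error of at most $\Phi$ thus forces $u(m+1,\lambda)=2T$. The consumers served in period $m+1$ then give a subset with sum $T$.

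Conversely, suppose $\sum_{i\in V}x_i=T$. For $i\le m$, set $h_i=i$ if $i\in V$, and $h_i=2m+1-i$ otherwise. Set $h_k=2m$ for $k>m$. Each consumer outside $V$ is served alone on arrival, and all consumers in $V$ are served in period $m+1$. The total squared error is exactly $\Phi$.

The reduction is polynomial and has $N=2m$, which proves both statements. ∎
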